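# Finite approximation of the state constraint in elliptic optimal control: the exact exponent of convergence for measurable coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider optimal control of a semilinear elliptic equation with bounded measurable coefficients in a domain of $R^n$. The pointwise state constraint is imposed at only $N$ points, chosen in the best possible way. Let the states be bounded in $C^\alpha$, $0<\alpha<1$, and put $\kappa=\alpha/(n-2+\alpha)$. For $n\ge3$ and every $\kappa'>\kappa$ we construct a problem in which the error in the optimal value is at least $cN^{-\kappa'}$, for all $N$ and all choices of points. It has a linear equation, a linear constraint satisfying the Slater condition, and a nonconvex cost. Conversely, if the value function is Lipschitz and the constraint is nondegenerate at active points, the error is $O(N^{-\kappa})$ for $n\ge3$ and $O(N^{-1}\log N)$ for $n=2$. Under these assumptions, therefore, an exponent independent of the ellipticity constants exists in the plane and in no higher dimension.

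**Keywords:** elliptic equation, pointwise state constraint, value function, finite approximation, lower bound, measurable coefficients.

## 1. Introduction

A pointwise state constraint is often studied by keeping only finitely many of its inequalities. Sumin (2000) used this device to obtain the maximum principle for minimizing sequences and the Lipschitz continuity of the value function of a normal problem. His setting allows measurable coefficients, an arbitrary continuous bound and a nonconvex cost. His Lemma 6.1 says that the values of the approximating problems converge, and it gives no rate. We determine how far this lemma can be improved.

Rates in terms of a mesh size are known for smooth semi-infinite programs (Still, 2001) and for elliptic control problems with regular data (Merino, Neitzel and Tröltzsch, 2011; Neitzel and Wollner, 2018). Turan, Jäschke and Kannan (2023) show that the number of points needed in a finite-dimensional program can be exponential in the number of variables. We know of no lower bound for optimally placed points that reflects the roughness of an elliptic operator. If the states and the constraint data belong to $C^\alpha$ and the value function is Lipschitz, uniform nets give the error $O(N^{-\alpha/n})$. Our results are the following.

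First, and this is the main result, for $n\ge3$ no placement of the points can guarantee an exponent larger than
$$\kappa=\frac{\alpha}{n-2+\alpha}$$
(Theorem 5.1). The example is a single normal problem, and the points may depend on all its data. Its equation and constraint are linear, and its scalar leading coefficient is smooth except at one point. The ellipticity ratio depends on the exponents chosen.

Second, the exponent $\kappa$ is attained for every continuous bound at which the value function is Lipschitz and the constraint is nondegenerate (Theorem 4.1). In the plane, where $\kappa=1$, we lose a logarithm.

Finally, nonconvexity is essential for the lower bound. Convex problems satisfying the Slater condition have error $O(N^{-2/n}\log N)$ for all measurable coefficients (Proposition 4.1).

Several ideas come from earlier work. The points in Theorem 4.1 are selected by the rule of Blankenship and Falk (1976). The number $n-2+\alpha$ is the critical dimension of removable sets for Hölder continuous solutions; see Kilpeläinen and Zhong (2002). That high-contrast fibres in three dimensions can imitate networks is known from Camar-Eddine and Seppecher (2002). Self-similar scalar coefficients were used for another purpose by David and Mayboroda (2021). As in the example of Turan et al., each essential point of our constraint excludes a competitor of its own. The difficulty is to produce the largest possible number of competitors with a uniformly elliptic operator and an integral cost.

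## 2. Problem statement

Let $\Omega\subset R^n$, $n\ge2$, be a bounded domain, and let $U\subset R^{n'}$ and $X\subset\overline\Omega$ be compact. Denote by $\mathcal D$ the set of measurable functions $u:\Omega\to U$. For $q\in C(X)$ consider the problem
$$I_0(u)=\int_\Omega F(x,z[u],u)\,dx\to\inf,\qquad G(x,z[u](x))\le q(x)\ \ (x\in X),\qquad u\in\mathcal D, \tag{$P_q$}$$
where $z[u]\in\mathring W^1_2(\Omega)$ solves
$$Lz\equiv-\partial_i(a_{ij}(x)\partial_jz)=a(x,z,u(x)).$$
We work under the assumptions of Sumin (2000):

(i) $G,G_z$ are continuous, and $F,F_z,a,a_z$ are measurable in $x$ and continuous in $(z,u)$;

(ii) $(a_{ij})$ is symmetric, measurable, bounded and uniformly elliptic, and $a_z\le0$;

(iii) $|a(x,0,u)|+|a_z|+|F(x,0,u)|+|F_z|\le f_0(x)+C_T$ for $|z|\le T$, where $f_0\in L_{p_0}(\Omega)$, $p_0>n/2$;

(iv) $\partial\Omega$ is Lipschitz.

For a closed set $Y\subset X$ put
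$$\beta(q,Y)=\lim_{\epsilon\to+0}\inf\{I_0(u):\ u\in\mathcal D,\ G(y,z[u](y))\le q(y)+\epsilon\ \ \forall y\in Y\}.$$
Then $\beta(q)=\beta(q,X)$ is the value of $(P_q)$. When it is finite, we study
$$e_N=\inf\{\beta(q)-\beta(q,Y):\ Y\subset X,\ \#Y\le N\},\qquad N\ge2 .$$
We call $\alpha\in(0,1)$ *admissible* if the states $z[u]$ form a bounded set in $C^\alpha(\overline\Omega)$.

## 3. Auxiliary results

Under (i)–(iv) the states exist, are unique and are bounded in $\mathring W^1_2(\Omega)$, and some $\alpha$ is admissible (Sumin, 2000, Lemma 3.1). We use the usual elliptic estimates of Gilbarg and Trudinger (1983) without further reference.

The closure $\mathcal K$ of $\{(I_0(u),z[u]):u\in\mathcal D\}$ in $R\times C(\overline\Omega)$ is compact, and
$$\beta(q,Y)=\min\{t:\ (t,z)\in\mathcal K,\ G(y,z(y))\le q(y)\ \ \forall y\in Y\}. \tag{3.1}$$
Let $\mathcal Z$ be the projection of $\mathcal K$ to $C(\overline\Omega)$. It is bounded in $\mathring W^1_2\cap C^\alpha$, and there is $f\in L_{p_0}$, $f\ge1$, with $|Lz|\le f$ for all $z\in\mathcal Z$. An element of $\mathcal Z$ is *feasible* if it satisfies the constraint on $X$.

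**LEMMA 3.1** *Let $\alpha$ be admissible, $K\ge1$ and $0<\epsilon\le1/2$. Suppose that $z_1,\dots,z_N\in\mathcal Z\cup(-\mathcal Z)$ and $x_1,\dots,x_N\in\overline\Omega$ satisfy*
$$z_j(x_i)\le z_i(x_i)-\epsilon\quad(j>i),\qquad z_j(x_i)\le z_i(x_i)+K\epsilon\quad(j<i).$$
*Then $N\le CK\epsilon^{-1/\kappa}$ if $n\ge3$, and $N\le CK\epsilon^{-1}\log(1/\epsilon)$ if $n=2$.*

**Proof.** Let $\mathcal A$ be the bilinear form of $L$, and let $h\in\mathring W^1_2$ solve $Lh=f$. Then $h>0$ in $\Omega$ and $|z_i|\le h$. Put $W=\max_iz_i$ and
$$s_j=h-\max\{z_j,\dots,z_N,\ W-(K+1)\epsilon\}.$$
These functions belong to $\mathring W^1_2$, increase with $j$, and lie between $0$ and $2h$. Each is a minimum of supersolutions, so $Ls_j$ is a positive measure $\mu_j$. For $t>0$ the function $\varphi=\min\{h/t,1\}$ is also a supersolution. Hence
$$\int\varphi\,d\mu_j=\mathcal A(s_j,\varphi)\le\mathcal A(2h,\varphi)\le2\|f\|_1 .$$
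Letting $t\to0$ gives $\mu_j(\Omega)\le2\|f\|_1$.

Put $d_j=s_{j+1}-s_j$. Since $\mathcal A(s_j,d_j)\ge0$ and $0\le s_N-s_1\le(K+1)\epsilon$,
$$\sum_{j<N}\mathcal A(d_j,d_j)\le\sum_{j<N}\mathcal A(s_{j+1}+s_j,d_j)=\mathcal A(s_N+s_1,s_N-s_1)\le4(K+1)\epsilon\|f\|_1 .$$
The hypotheses give $d_j(x_j)\ge\epsilon$. The functions $d_j$, extended by zero, are uniformly $\alpha$-Hölder. Thus $d_j\ge\epsilon/2$ on a ball of radius $c\epsilon^{1/\alpha}$. The capacity of this ball yields $\mathcal A(d_j,d_j)\ge c\epsilon^{2+(n-2)/\alpha}$ for $n\ge3$, and $\mathcal A(d_j,d_j)\ge c\epsilon^2/\log(1/\epsilon)$ for $n=2$. Since $1/\kappa=1+(n-2)/\alpha$, the lemma follows. ■

## 4. Upper estimates: general problem, convex problem

We use two conditions:

(A) $\beta(q)<\infty$, and $\beta(q+t)\ge\beta(q)-Ct$ for all constants $t\ge0$;

(B) $G_z(x,z(x))\ne0$ whenever $z\in\mathcal Z$ is feasible, $x\in X$ and $G(x,z(x))=q(x)$.

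**THEOREM 4.1** *Let (i)–(iv), (A), (B) hold, and let $\alpha$ be admissible. Then $e_N\le CN^{-\kappa}$ if $n\ge3$, and $e_N\le CN^{-1}\log N$ if $n=2$.*

**REMARK 4.1** Both conditions hold if $\beta(q)<\infty$, $X\subset\Omega$ and $(P_q)$ is normal in the sense of Sumin (2000). Section 7 of that paper shows that $\beta$ is then Lipschitz near $q$, which gives (A). If (B) failed at $(z,x)$, any sequence of controls with states tending to $z$ would be stationary with the abnormal multipliers $(0,\delta_x)$.

**Proof of Theorem 4.1.** Start with $Y_0=\emptyset$. Let $z_i$ give the minimum in (3.1) for $Y_{i-1}$. Let $v_i$ be the maximum of $G(x,z_i(x))-q(x)$ on $X$, attained at $x_i$, and put $Y_i=Y_{i-1}\cup\{x_i\}$. If some $v_i\le0$, then $e_N=0$ for $N\ge i$. Otherwise (A) gives
$$e_N\le C\min_{i\le N}v_i,$$
and it remains to count the indices with $v_i>\epsilon$.

By (B), for each feasible $\bar z$ there are $\rho,c>0$ with the following property. For every $x\in X$, either $G(x,t)\le q(x)$ throughout the interval $|t-\bar z(x)|<\rho$, or $|G_z(x,t)|\ge c$ throughout it. Cover the compact set of feasible elements by finitely many of the corresponding balls $\|z-\bar z\|_\infty<\rho$. For some $\epsilon_0\in(0,1/2)$, these balls contain every $z_i$ with $v_i\le2\epsilon_0$. The elements $z_i$ with $v_i>\epsilon_0$ are uniformly separated in $\mathcal Z$, so their number is finite.

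For $\epsilon\le\epsilon_0$, group the indices with $\epsilon<v_i\le2\epsilon$ by the ball containing $z_i$ and by the sign of $G_z(x_i,z_i(x_i))$. Within a group, the difference $G(x_i,z_j(x_i))-G(x_i,z_i(x_i))$ is at most $-\epsilon$ for $j>i$ and at most $\epsilon$ for $j<i$. Also $c\le|G_z(x_i,\cdot)|\le C$ on the relevant interval. Hence Lemma 3.1 applies to the $z_i$ or to the $-z_i$, with $\epsilon/C$ in place of $\epsilon$ and $K=C/c$.

Summing over dyadic values of $\epsilon$, we find at most $C\epsilon^{-1/\kappa}$ indices with $v_i>\epsilon$ if $n\ge3$, and at most $C\epsilon^{-1}\log(1/\epsilon)$ if $n=2$. ■

For comparison we record what convexity gives. The argument is the known passage from widths to quadrature (Novak, 1986).

**PROPOSITION 4.1** *Let (i)–(iv) hold with $a=a_1(x)z+a_2(x,u)$ and $F=F_1(x,z)+F_2(x,u)$, where $F_1$ and $G$ are convex in $z$. Assume the Slater condition: $G(x,z[u^0](x))<q(x)$ on $X$ for some $u^0\in\mathcal D$. Then $e_N\le CN^{-2/n}\log N$.*

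**Proof.** Consider $T=f^{-1}L$ with Dirichlet conditions in $L_2(f\,dx)$. Its $N$th eigenvalue is at least $cN^{2/n}$ (Birman and Solomyak, 1980). Since $p_0>n/2$, we have $\|v\|^2_{L_s(f\,dx)}\le C\mathcal A(v,v)$ for some $s>2$. The Markov semigroup $e^{-tT}$ therefore satisfies $\|e^{-tT}\|_{2\to\infty}\le Ct^{-C}$ for $t\le1$ (Davies, 1989, Theorem 2.4.2).

For $z\in\mathcal Z$ we have $|Tz|\le1$, so $\|z-e^{-tT}z\|_\infty\le t$. Let $V$ be spanned by the first $N-2$ eigenfunctions. Taking for $t$ a large multiple of $N^{-2/n}\log N$, we obtain for large $N$
$$\operatorname{dist}_\infty(z,V)\le t+Ct^{-C}\exp(-ctN^{2/n})\le CN^{-2/n}\log N .$$

Rapid alternation of two controls shows that $\mathcal K+([0,\infty)\times\{0\})$ is convex. Let $(\bar t,\bar z)$ be optimal, and put $g=G_z(\cdot,\bar z)$. The Kuhn–Tucker theorem gives a positive measure $\lambda$ on the active set such that
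$$t-\bar t+\int g(z-\bar z)\,d\lambda\ge0\qquad\forall(t,z)\in\mathcal K.$$
By Carathéodory's theorem, some positive measure $\lambda'$ on a set $Y$ of at most $N$ active points has the same mass as $\lambda$ and agrees with it on $gV$. If $z$ satisfies the constraint on $Y$, then $g(z-\bar z)\le0$ there. Thus
$$t-\bar t\ge-\int g(z-\bar z)\,d(\lambda-\lambda')\ge-C\operatorname{dist}_\infty(z-\bar z,V).\qquad■$$

## 5. Lower estimate. A conductivity imitating a tree of networks

From now on $B$ is the unit ball, and $tB'$ denotes the concentric dilation of a ball $B'$.

**THEOREM 5.1** *Let $n\ge3$, $0<\alpha<1$, $\kappa'>\alpha/(n-2+\alpha)$, and let $S\ge1$ be an integer. There exist a scalar function $A$, bounded between positive constants and smooth in $\overline B\setminus\{0\}$, an indicator function $b$, and functions $F\in C^S(\overline B\times R)$, $q\in C^\alpha(\overline B)$ with the following property. The problem*
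$$\int_BF(x,z)\,dx\to\inf,\quad-\operatorname{div}(A\nabla z)=bu,\quad z|_{\partial B}=0,\quad|u|\le1,\quad z\le q\ \text{ on }\overline B \tag{5.1}$$
*satisfies (i)–(iv), (A), (B) and the Slater condition, $\alpha$ is admissible, and $e_N\ge cN^{-\kappa'}$ for all $N$, with $c>0$.*

By Theorem 5.1 of Sumin (2000), the Slater condition makes (5.1) normal. Since $\alpha$ may be small, normal problems can converge more slowly than any prescribed power of $N$.

The proof occupies Sections 5–7. We first imitate a tree of resistor networks. We then tune it so that the values of every solution at many points are, up to a very small error, prescribed linear combinations of its values at a few points. Finally, we choose a cost for which none of the many points can be omitted.

**Parameters.** Choose $\alpha'\in(\alpha,1)$ and $d$ with $1/\kappa'<d<1+(n-2)/\alpha'$. For an integer $D$ put
$$m=D+2,\quad M=2^D+m,\quad\theta=2^{-D/d},\quad r=\theta^{1/\alpha'},\quad\sigma^2=2\theta mMr^{n-2}.$$
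As $D\to\infty$, both $\sigma$ and $Mr^n$ tend to zero exponentially. Fix $D$ so large that
$$\sigma\le\frac1{100m},\qquad\theta\le\frac{4^{-S}}{27},\qquad3\theta\le r^\alpha,\qquad\frac1d+\frac2D<\kappa', \tag{5.2}$$
and that $\frac14B$ contains $M$ disjoint balls $2B_1,\dots,2B_M$ of radius $2r$. Let $\iota_\nu$ be the homothety of $B$ onto $B_\nu$.

For $v=(v_0,\dots,v_{m-1})$, write $|v|$ for the maximum norm, $\bar v$ for the mean, and $[v]=\max v_i-\min v_i$. Put $\mathbf1=(1,\dots,1)$ and
$$\Theta v=\bar v\mathbf1+2\theta(v-\bar v\mathbf1).$$

**One cell.** Let $\Sigma=\{3/5<|x|<4/5\}$. Given a small $\delta>0$, choose the following sets, with $0\le i,j<m$.

- *Leads* $\Lambda_i\subset B$ are open sets whose closures are disjoint and miss $\overline{\frac12B}$. They satisfy $\operatorname{meas}(\Sigma\setminus\Lambda_0)\le\delta$. Their union is denoted by $\Lambda$.
- *Terminals* $T_i\Subset\frac13B$ are connected Lipschitz domains with disjoint closures, such that $T_i\cap B_\nu=\iota_\nu\Lambda_i$ for all $\nu$.
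- *Resistors* are right cylinders with disjoint closures in $\frac35B\setminus\bigcup\overline B_\nu$. The cylinder $P_{ij}$ has its bases on $\partial T_i$ and $\partial\Lambda_j$. The cylinder $P^*_{ij}\subset\frac13B$, $i<j$, has its bases on $\partial T_i$ and $\partial T_j$. They touch leads and terminals only at their bases. Near a base, the lead or terminal is the half-space on the other side.

To obtain such sets, place the cylinders and attach small blocks to their bases. Include in $\Lambda_0$ the shell $\Sigma$ with $m-1$ narrow holes. Join the pieces of each lead to one another and to $\partial B$ by thin tubes, passing the other leads through the holes. Then join the blocks of $T_i$ to the outer ends of the sets $\iota_\nu\Lambda_i$. All tubes can be made disjoint because $n\ge3$.

**The coefficient.** Take a finite rooted tree of words $\omega$ in the alphabet $\{1,\dots,M\}$. Let $\iota_\omega$ be the corresponding composition of homotheties, and let $B_\omega=\iota_\omega B$. Assign to each node other than the root a matrix $g^\omega$ with nonnegative entries and row sums $1$. At the root put $g^\omega=0$. Let $g_*=(1/(2\theta)-1)/m$.

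For $\epsilon>0$ define $A^\sharp=\epsilon+\sum_\omega A_\omega\circ\iota_\omega^{-1}$, where
$$A_\omega=\epsilon^{-1}\sum_i1_{T_i}+\sum_{i,j}g^\omega_{ij}\,l(P_{ij})1_{P_{ij}}+g_*\sum_{i<j}l(P^*_{ij})1_{P^*_{ij}} .$$
Here $l(P)$ is the length of $P$ divided by the measure of its base, so the resistors have conductances $g^\omega_{ij}$ and $g_*$. All the sets in the sum defining $A^\sharp$ are disjoint.

Let $A$ be obtained by *smoothing*: replace each indicator in $A_\omega$ by a smooth function with values in $[0,1]$, compactly supported in the same set and equal to $1$ except on a part of it of small measure. The same functions are used at all nodes. "Harmonic" will mean $\operatorname{div}(A\nabla z)=0$.

For $z\in W^1_2(\frac12B_\omega)$, let $v^\omega_i(z)$ be the mean of $z\circ\iota_\omega$ over $T_i\setminus\bigcup B_\nu$. With a constant $\gamma>0$, put
$$E_\omega(z)=\int_{\frac12B}(A^\sharp\circ\iota_\omega)|\nabla(z\circ\iota_\omega)|^2dx,\qquad\rho_\omega=\gamma E_\omega^{1/2},\qquad\|z\|_\omega=[v^\omega]+\rho_\omega .$$

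**Test functions.** For $v,w\in R^m$ prescribe the values $v_j$ on $\Lambda_j$, $w_i$ on $T_i$, and $\bar w$ on all the sets $\iota_\nu T_i$, $\iota_\nu P^*_{ij}$, $\iota_\nu B_{\nu'}$. Interpolate affinely along $P_{ij}$, $P^*_{ij}$ and $\iota_\nu P_{ij}$. Extend the result to a Lipschitz function $\hat z[v,w]$ on $B$, linear in $(v,w)$, with $\hat z[\mathbf1,\mathbf1]=1$. In the coordinates of a node with matrix $g$,
$$\int_BA^\sharp|\nabla\hat z|^2dx\le Q(w)+mMr^{n-2}[w]^2+C_\delta\,\epsilon(|v|^2+|w|^2), \tag{5.3}$$
where
$$Q(w)=\sum_{i,j}g_{ij}(w_i-v_j)^2+g_*\sum_{i<j}(w_i-w_j)^2 .$$
The second term in (5.3) bounds the energy of the cylinders $\iota_\nu P_{ij}$.

If $g$ has row sums $1$, then $Q(w)=\langle\Theta^{-1}w,w\rangle-2\langle gv,w\rangle+\text{const}$. Hence $\Theta gv$ minimizes $Q$, and
$$Q(\Theta gv)\le Q(\bar v\mathbf1)\le m[v]^2,\qquad Q(\Theta(gv+\xi))\ge Q(\Theta gv)+2\theta|\xi|^2 . \tag{5.4}$$

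**LEMMA 5.1** *For every $\eta\in(0,1)$ one can choose $\gamma,\delta,\epsilon$ and the smoothing so that the following holds for all trees and matrices.*

*(1) Let $\omega'$ be a child of $\omega$, with matrix $g$, and let $z\in W^1_2(\frac12B_\omega)$ be harmonic in $B_{\omega'}$. Then*
$$v^{\omega'}=\Theta(gv^\omega+\xi),\qquad|\xi|\le\sigma[gv^\omega]+\eta\|z\|_\omega,\qquad\rho_{\omega'}\le\eta\|z\|_\omega . \tag{5.5}$$

*(2) Let $\omega_1$ be a child of the root $\omega_0$. Let $z_w$ be the harmonic replacement of $\hat z[w,w]$ in $B_{\omega_1}$. Then $v^{\omega_0}(z_w)=w$ and $\rho_{\omega_0}(z_w)\le[w]$.*

**Proof.** Fix $\gamma\in(0,1)$ with
$$2\gamma\sqrt{m+1}\le\eta,\qquad\gamma^2\big(m/(2\theta)+mMr^{n-2}+1\big)\le1 .$$
In (1) write $v=v^\omega$, $v'=v^{\omega'}$, and normalize $\bar v=0$, $[v]+E_\omega^{1/2}=1$. Then $\|z\|_\omega\ge\gamma$. It suffices to prove
$$2\theta|\xi|^2\le2\theta\sigma^2[gv]^2+\Delta,\qquad E_{\omega'}\le(m+1)[v]^2+\Delta \tag{5.6}$$
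with $\Delta$ as small as we wish.

Suppose first that $z$ solves the equation with coefficient $A^\sharp$ in $\frac45B_{\omega'}$, and that $[v]+E_\omega^{1/2}\le1$. We use the coordinates of $\omega'$, in which $\int_BA^\sharp|\nabla z|^2\le r^{2-n}$. The symbol $o(1)$ refers to $\epsilon\to0$ with $\delta$ fixed, uniformly in $z$, the tree and the matrices.

The Poincaré inequality shows that $z-v_j$ is $o(1)$ in $W^1_2$ on the $j$th terminal of the parent, which contains $\Lambda_j$. Likewise $z-v_i'$ is $o(1)$ in $W^1_2(T_i)$. By extension from the parent's terminals there is a function $e$, with $\|e\|_{W^1_2(B)}=o(1)$, equal to $z-v_j$ on each $\Lambda_j$ and to $0$ on $\frac12B$.

Put $w=\Theta gv$, $\hat z=\hat z[v,w]$ and $y=z-\hat z-e$. Since $y=0$ on $\Lambda$, the Hölder and Sobolev–Poincaré inequalities give
$$\|y\|_{L_2(\Sigma)}\le C_n\delta^{1/n}\|\nabla y\|_{L_2(\Sigma)} .$$
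Let $\zeta$ equal $0$ on $\frac35B$ and $1$ outside $\frac45B$, and be affine in $|x|$ on $\Sigma$. We compare $z$ with $\tilde z=\hat z+e+\zeta y$.

The two functions agree on $\Lambda$ and outside $\frac45B$. On $\Sigma\setminus\Lambda$ we have $A^\sharp=\epsilon$ and $\|\nabla(\zeta y)\|_2\le(1+5C_n\delta^{1/n})\|\nabla y\|_2$. So the energy of $\tilde z$ there exceeds that of $z$ by at most $C_n'r^{2-n}\delta^{1/n}+o(1)$. On $\frac35B\setminus\Lambda$ we have $\tilde z=\hat z+e$, and $A^\sharp$ is bounded independently of $\epsilon$ wherever $e\ne0$. The Dirichlet principle, (5.3) and the identity $[w]=2\theta[gv]$ now give
$$\int_{\frac35B\setminus\Lambda}A^\sharp|\nabla z|^2dx\le Q(w)+2\theta\sigma^2[gv]^2+C_n'r^{2-n}\delta^{1/n}+o(1).$$

The left side is at least $E_{\omega'}$. By the trace inequality on the terminals and the Cauchy inequality along the resistors, it is also at least $Q(v')-o(1)$. Thus (5.4) yields (5.6), if first $\delta$ and then $\epsilon$ are chosen small.

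Now fix $\delta,\epsilon$ and let $z$ be harmonic. We use the theorem of Meyers (1963). For fixed ellipticity constants there is $s>2$ such that the $L_s$ norm of the gradient of a solution is bounded locally by its $L_2$ norm, and in a whole ball by the Lipschitz norm of the boundary data.

Let $z^\sharp$ be the $A^\sharp$-harmonic replacement of $z$ in $\frac45B_{\omega'}$. The replacement preserves $v$ and does not increase $E_\omega$. Moreover,
$$\|\nabla(z-z^\sharp)\|_2\le C\|(A-A^\sharp)\nabla z\|_{L_2(\frac45B)} .$$
Since $Mr^n<1$, a fine smoothing makes the measure of $\{A\ne A^\sharp\}$ in the cell as small as we wish, uniformly in the tree. By Meyers' theorem the right side is then uniformly small. So (5.6) passes from $z^\sharp$ to $z$.

In (2) the equality is immediate. For small $\epsilon$, (5.3) with $g=0$ bounds the energy of $\hat z[w,w]$ by $(m/(2\theta)+mMr^{n-2}+\frac12)[w]^2$. Its $A^\sharp$-harmonic replacement has no larger energy. By the global form of Meyers' theorem, passing to $z_w$ adds at most $\frac12[w]^2$ when the smoothing is fine. The choice of $\gamma$ completes the proof. ■

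## 6. Solutions with prescribed linear relations between their values

Put $\varkappa=1/(4m^2)$. Let $\mathcal C_k$ be the set of the $2^{Dk}$ arrays $c=(c_i^j)$ with entries $\pm1$, where $1\le i\le D$ and $0\le j<k$. For $p\in R^m$ define
$$\ell_c(p)=\bar p+\varkappa\sum_{i=1}^D\sum_{j<k}\theta^jc_i^j(p_i-p_0).$$

**LEMMA 6.1** *Let $0<\tau<1$. There is $C$ such that, for every large $k$, one can find:*

- *a smooth function $A_k$ with $1\le A_k\le C$ and $A_k=1$ outside $B$;*
- *a ball $B'\Subset B$ and disjoint balls $O_0,\dots,O_{m-1}\subset B'$, with centres $y_i$ and radii at least $\theta^{\tau k}/C$;*
- *distinct points $x_c\in B'\setminus\bigcup O_i$, $c\in\mathcal C_k$.*

*The operator $L_k=-\operatorname{div}A_k\nabla$ has the following properties.*

*(a) If $L_kz$ is bounded in $2B$ and vanishes in $B'$, then the $\alpha$-Hölder seminorm of $z$ in $\frac32B$ is at most $C(\operatorname{osc}_{2B}z+\|L_kz\|_\infty)$.*

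*(b) If $L_kz=0$ in $B'$, then for all $c$ and $i$*
$$|z(x_c)-\ell_c(z(y_0),\dots,z(y_{m-1}))|+\operatorname{osc}_{O_i}z\le C\theta^{2k}\operatorname{osc}_{B'}z .$$

*(c) For every $p\in R^m$ there is $z\in C_0^\infty(B)$ with $L_kz=0$ in $B'$, $z(y_i)=p_i$ for all $i$, and $\|z\|_\infty+\|L_kz\|_\infty\le C\theta^{-\tau k}|p|$.*

**Proof.** Apply Lemma 5.1 with $\eta\le\sigma/20$ and $2\eta\le\theta^{4/(\alpha'\tau)}$. In particular $\eta\le\theta/4$. For $l=\lceil\alpha'\tau k/2\rceil$ we have
$$(2\eta)^l\le\theta^{2k},\qquad(\theta/2)^l\ge r^{2l}\ge r^2\theta^{\tau k}. \tag{6.1}$$

*The tree.* For $e\in\{\pm1\}^D\cup\{0\}$ define
$$g_ev=\tfrac12v+\Big(\tfrac12\bar v+\varkappa\sum_{i=1}^De_i(v_i-v_0)\Big)\mathbf1 .$$
This matrix has row sums $1$ and entries at least $1/(4m)$, and
$$\Theta g_ev=\Big(\bar v+\varkappa\sum_{i=1}^De_i(v_i-v_0)\Big)\mathbf1+\theta(v-\bar v\mathbf1). \tag{6.2}$$
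Let $\mathcal G$ be the compact convex set of matrices $\Gamma$ with $|\Gamma v|\le2\sigma[v]$ for all $v$. By (5.2), each $g_e-\Gamma$ with $\Gamma\in\mathcal G$ has nonnegative entries and row sums $1$. The tree has three parts.

- The *trunk* is a chain $\omega_0,\dots,\omega_l=o$ starting at the root. Its non-root nodes have matrix $g_0$.
- From $o$ grow $m$ *side chains* of length $l$. On the $i$th chain the matrix is $v\mapsto v_i\mathbf1$.
- From $o$ also grows the *crown*. It is a complete $2^D$-ary tree of depth $k$, in which the children of a node carry the labels $e\in\{\pm1\}^D$. Each leaf is prolonged by a chain of $2k$ nodes with label $0$. A crown node $\omega$ with label $e$ has matrix $g_e-\Gamma_\omega$, where $\Gamma_\omega\in\mathcal G$ will be chosen below.

Put $A_k=A/\epsilon$ and $B'=B_{\omega_2}$. Let $O_i=\frac13B_\omega$, where $\omega$ ends the $i$th side chain. The branches of the crown are indexed by $c\in\mathcal C_k$, and $x_c$ is the centre of the last ball of the branch. The bound on the radii follows from (6.1).

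*Decay.* From (5.5),
$$\|z\|_{\omega'}\le\tfrac52\theta[gv^\omega]+2\eta\|z\|_\omega\le3\theta\|z\|_\omega . \tag{6.3}$$
The factor $3\theta$ improves to $2\eta$ when $[gv^\omega]=0$, in particular on the side chains. For $z$ harmonic in $B_\omega$, local boundedness and the Caccioppoli inequality give
$$\operatorname{osc}_{\frac13B_\omega}z\le C\|z\|_\omega\le C^2\operatorname{osc}_{B_\omega}z . \tag{6.4}$$

*Proof of (a).* Normalize $\operatorname{osc}_{2B}z+\|L_kz\|_\infty=1$, and let $|\omega|$ be the depth of $\omega$. By (5.2), (6.3) and (6.4), $\operatorname{osc}_{2B_\omega}z\le Cr^{\alpha|\omega|}$ at every node.

Given $x\in\frac32B$, let $\omega$ be the deepest node with $x\in\frac32B_\omega$. The ball of radius $r^{|\omega|+1}/2$ about $x$ lies in $2B_\omega$ and meets no deeper cell, so $|\nabla A_k|\le Cr^{-|\omega|}$ there. Hence $|\nabla z|\le Cr^{(\alpha-1)|\omega|}$ on the ball of half that radius. For $y\in\frac32B$ outside the smaller ball, take the deepest ancestor $\omega''$ of $\omega$, possibly $\omega$ itself, with $y\in2B_{\omega''}$. Then $r^{|\omega''|}\le C|x-y|$, and the oscillation bound proves (a).

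*A space of slowly decaying solutions.* Let $V=\{z_w:w\in R^m\}$. For $z\in V$ we claim that, along the trunk and the crown,
$$\rho_\omega\le[v^\omega],\qquad[v^{\omega'}]\ge\tfrac\theta2[v^\omega]. \tag{6.5}$$
The first inequality holds at the root. If it holds at $\omega$, then (5.5) gives $|\xi|\le(\sigma+2\eta)[v^\omega]$ and
$$[v^{\omega'}]\ge2\theta(\tfrac12-6\sigma-4\eta)[v^\omega]\ge\tfrac\theta2[v^\omega]\ge2\eta[v^\omega]\ge\rho_{\omega'} .$$
This proves (6.5). Since $z_{\mathbf1}=1$, each of these maps $v^\omega:V\to R^m$ is an isomorphism.

Let $\pi_i(z)$ be the $i$th component of $v^\omega(z)$ at the end of the $i$th side chain. Summing the errors $\xi$ along the chain gives, for $z\in V$,
$$|\pi(z)-v^o|\le2\eta\|z\|_o\le4\eta[v^o]. \tag{6.6}$$
So $\pi:V\to R^m$ is an isomorphism too, and $[\pi]\ge(1-8\eta)[v^o]$.

*Choice of the matrices $\Gamma_\omega$.* Let $\omega'$ be a crown node with parent $\omega$. Put $\tilde v=v^\omega$ if $\omega\ne o$, and $\tilde v=\pi$ if $\omega=o$. There is a unique matrix $\Xi_{\omega'}$ such that
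$$v^{\omega'}=\Theta(g^{\omega'}+\Xi_{\omega'})\tilde v\quad\text{on }V .$$
By (5.5), (6.5) and (6.6),
$$|\Xi_{\omega'}\tilde v|\le(\sigma+6\eta)[v^\omega]\le2\sigma[\tilde v],$$
so $\Xi_{\omega'}\in\mathcal G$. The functions $z_w$ depend continuously in $W^1_2$ on the finite family $(\Gamma_\omega)$. Hence so does $(\Xi_\omega)$, and Brouwer's theorem provides a family with $\Gamma_\omega=\Xi_\omega$ at all crown nodes.

Fix this family. Then $v^{\omega'}=\Theta g_e\tilde v$ holds exactly on $V$. By (6.2), the vector $v^\omega$ at the end of branch $c$ has mean $\ell_c(\pi(z))$. Since $(3\theta)^{3k}\le\theta^{2k}$, the estimates (6.1), (6.3) and (6.4) give
$$|z(x_c)-\ell_c(\pi(z))|+|z(y_i)-\pi_i(z)|\le C\theta^{2k}\|z\|_o,\qquad z\in V . \tag{6.7}$$

*Proof of (b).* Let $\operatorname{osc}_{B'}z\le1$, so that $\|z\|_o\le\|z\|_{\omega_2}\le C$. The bound on $\operatorname{osc}_{O_i}z$ follows from the decay on the side chains.

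For $2\le j\le l$, let $z^j$ be the element of $z+V$ with $v^{\omega_j}(z^j)=0$. The first inequality of (6.5) implies $\|z^j\|_{\omega_j}\le\|z'\|_{\omega_j}$ for every $z'\in z+V$. Therefore
$$\|z^{j+1}\|_{\omega_{j+1}}\le\|z^j\|_{\omega_{j+1}}\le2\eta\|z^j\|_{\omega_j}.$$
Thus $z^l$ has oscillation at most $C\theta^{2k}$ in $\frac13B_o$, which contains all the points $x_c$ and $y_i$. The functionals $\ell_c$ are uniformly bounded and $\ell_c(\mathbf1)=1$. So the desired estimate holds for $z^l$. It holds for $z-z^l\in V$ by (6.7), and (b) follows.

*Proof of (c).* By (6.5)–(6.7), for large $k$ there is $z=z_w\in V$ with $z(y_i)=p_i$ and $[v^o]\le C|p|$. Then (6.5) and (6.1) give $[w]\le C\theta^{-\tau k}|p|$. The maximum principle gives a bound of the same form for $\|z\|_\infty$. Multiply $z$ by a fixed cutoff from $C_0^\infty(2B')$ that equals $1$ near $\overline{B'}$. In $2B'\setminus B'$ the smooth coefficient $A_k$ does not depend on $k$, so interior gradient estimates complete the proof. ■

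## 7. Construction of the problem and proof of the lower estimate

Using (5.2), fix $\tau\in(0,1/4)$ such that
$$\kappa''=\frac{1+(n+3S+1)\tau}{d}+\frac2D<\kappa'. \tag{7.1}$$

**The equation.** Let $\mathcal B_s$ be the ball with centre $(2^{-s},0,\dots,0)$ and radius $\varrho2^{-s}$, where $\varrho\le1/10$ will be fixed below. For each large $s$, transplant the objects of Lemma 6.1 with
$$k=s^2$$
to $\mathcal B_s$ by a homothety. Let $A$ be the transplanted coefficient in these balls and $1$ elsewhere. Let $b=0$ on the transplanted balls $B'$ and $b=1$ elsewhere. The ellipticity constants do not depend on $\varrho$.

We check that $\alpha$ is admissible. There is $t_0\in(0,1/2)$ such that, for coefficients with these ellipticity constants that equal $1$ outside a set of small enough measure,
$$\operatorname{osc}_Bz\le1,\quad|Lz|\le1\quad\Longrightarrow\quad\operatorname{osc}_{t_0B}z\le t_0^\alpha .$$
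Indeed, as this measure tends to zero, the De Giorgi and Caccioppoli estimates give locally uniform limits, modulo constants, with $|\Delta z|\le1$. Their oscillation in $t_0B$ is at most $C_nt_0$, which is less than $t_0^\alpha$ for small $t_0$.

The balls $\mathcal B_s$ fill a fraction at most $C_n\varrho^n$ of each ball $tB$. Fix $\varrho$ small and iterate the implication. This gives $\operatorname{osc}_{tB}z\le Ct^\alpha$ for all states. Now use Lemma 6.1(a) in $2\mathcal B_s$, and gradient estimates for the Laplacian elsewhere. They show that the $\alpha$-Hölder seminorms of all states on $\overline B$ are bounded by a constant $H_1$. By weak* compactness of $\mathcal D$, the set of states is closed and equals $\mathcal Z$.

**A function of one variable.** For $e=(e^0,\dots,e^{k-1})\in\{\pm1\}^k$ put
$$t_j(e)=\sum_{h<j}4^{-h}e^h,\qquad\lambda_e(t)=\sum_{j<k}\theta^je^j\,(t-t_j(e)).$$
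Then $|\lambda_e'|\le2$ and $|\lambda_e(0)|\le1$. Fix a smooth $4$-periodic function $\psi$ with $0\le\psi(t)\le|t|$, and $\psi(t)=|t|$ for $2/3\le|t|\le4/3$. Put
$$\phi(t)=\sum_{j<k}(\theta/4)^j\psi(4^jt).$$
We have $0\le\phi\le3$, and by (5.2) $\phi$ is bounded in $C^S$ uniformly in $k$.

**LEMMA 7.1** *For all $t$ we have $\max_e\lambda_e(t)\ge\phi(t)$. At $t=t_k(e)$ we have $\lambda_e(t)=\phi(t)$ and $\lambda_{e'}(t)\le\phi(t)-(\theta/4)^k$ for $e'\ne e$.*

**Proof.** Note that $4^jt_j(e)$ is a multiple of $4$. Given $t$, choose successively $e^j=\operatorname{sign}(t-t_j(e))$, with either sign at zero. Each term of $\lambda_e(t)$ then dominates the corresponding term of $\phi(t)$.

At $t=t_k(e)$ we have $4^je^j(t-t_j(e))\in[2/3,4/3]$, so the terms are equal. Let $e'$ first differ from $e$ at position $j$. Passing to $e'$ decreases the $j$th term by at least $\frac43(\theta/4)^j$. The later terms of $\lambda_e(t)$ are positive. Those of $\lambda_{e'}(t)$ sum to at most $\frac83\,4^{-j}\theta^{j+1}/(1-\theta)\le\frac13(\theta/4)^j$. ■

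**The bound.** We use only the balls with $s\ge s_1$, where $s_1$ is large, and mostly omit the index $s$. For $c\in\mathcal C_k$ with rows $c_i$, put
$$\Phi_c(p)=\bar p+\varkappa\sum_{i=1}^D\lambda_{c_i}(p_i-p_0)=\ell_c(p)+\Phi_c(0),\qquad\mu=\varkappa(\theta/4)^k .$$
Let $X_0$ consist of the origin and of the points $y_0$, $x_c$ of all these balls. Define a continuous function on the compact set $X_0$ by
$$q_0(0)=q_0(y_0)=0,\qquad q_0(x_c)=-\theta^{2\tau k}\Phi_c(0),$$
and set
$$q(x)=\min_{y\in X_0}\big(q_0(y)+H_1|x-y|^\alpha\big).$$
Let $y(x)$ be a point giving this minimum. Then $q\in C^\alpha(\overline B)$, $q\le q_0$ on $X_0$, and every state satisfies
$$z(x)-q(x)\le z(y(x))-q_0(y(x)). \tag{7.2}$$
So a state is feasible exactly when $z\le q_0$ on $X_0$.

The state $z[-1]$ is negative in $B$. For large $s_1$ it is therefore strictly below $q_0$ on $X_0$, and (7.2) gives the Slater condition.

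For any state write $\tilde z=\theta^{-2\tau k}z$ and $p_i=\tilde z(y_i)$. By Lemma 6.1(b),
$$\big|\theta^{-2\tau k}(z-q_0)(x_c)-\Phi_c(p)\big|\le\epsilon_s,\qquad|\tilde z-p_i|\le\epsilon_s\ \text{ on }O_i, \tag{7.3}$$
where $\epsilon_s=C\theta^{(2-2\tau)k}=o(\mu)$ as $s\to\infty$.

The vectors $p$ can be prescribed independently in all the balls, provided $|p|\le20m^2$. To do this, add the transplanted functions of Lemma 6.1(c), multiplied by $\theta^{2\tau k}$. They have disjoint supports, and their sum vanishes at the origin. The control needed in $\mathcal B_s$ is at most $C4^s\theta^{\tau k}$ in absolute value, which is below $1$ for large $s_1$.

**The cost.** Put
$$\Psi_0^0(t)=-t,\qquad\Psi_i^0(t)=-\frac tm-\varkappa\phi(t)\ \ (1\le i\le D),\qquad\Psi^0_{D+1}(t)=-\frac tm+\frac\mu4 .$$
A feasible state has $p_0\le0$ and $\max_c\Phi_c(p)\le\epsilon_s$. By Lemma 7.1, $\max_e\lambda_e(p_i-p_0)$ is at least $0$ and at least $\phi(p_i)-2|p_0|$. Since $1/m+2\varkappa D\le1$, it follows that
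$$\bar p\le\epsilon_s,\qquad\sum_i\Psi_i^0(p_i)\ge\frac\mu4-\epsilon_s . \tag{7.4}$$

We also need a feasible position of cost exactly zero in each ball, so that the errors of different balls do not interfere. Let
$$p_i^*=-20m\quad(i\le D),\qquad p^*_{D+1}=20m(D+\tfrac12),$$
and put $J_t=[-3m-t,3m+t]$, $J^i_t=[p_i^*-t,p_i^*+t]$. Let $H_0$, independent of $k$, bound all $|\Psi^0_i|$ on $J_4$. Put $h_i=mH_0$ for $i\le D$ and $h_{D+1}=-(D+1)mH_0$, so that $\sum h_i=0$.

With fixed cutoffs, construct functions $\Psi_i$, bounded in $C^S(R)$ uniformly in $k$, such that

- $\Psi_i=\Psi_i^0$ on $J_1$ and $\Psi_i\ge\Psi_i^0$ on $J_4$;
- $\Psi_i=h_i$ on $J_1^i$ and $\Psi_i\ge h_i$ on $J_4^i$;
- $\Psi_i=m^3H_0$ outside $J_2\cup J_2^i$.

Let $\varphi_i$ be a fixed smooth probability density of compact support, rescaled to $O_i$. Define
$$F_s(x,z)=\sum_i\varphi_i(x)\Psi_i(\theta^{-2\tau k}z),\qquad F=\sum_{s\ge s_1}\theta^{(n+3S+1)\tau k}F_s .$$
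The $s$th term of $F$ has $C^S$ norm at most $C2^{(n+S)s}\theta^{\tau k}$, so $F\in C^S$. Conditions (i)–(iv) and (B) are clear. Condition (A) follows by taking convex combinations with the Slater control.

**LEMMA 7.2** *For large $s_1$, every feasible state satisfies $\int F_s(x,z)\,dx\ge0$ for all $s\ge s_1$.*

**Proof.** We may assume $\epsilon_s<1$. Call the index $i$ *working* if $p_i\in J_3$, and *resting* if $p_i\in J_3^i$. By (7.3), we have the following cases.

1. Some index is neither working nor resting. It contributes $m^3H_0$ to the integral, and each other index contributes at least $-m^2H_0$.
2. All indices are working. By (7.4), the integral is at least $\mu/4-C\epsilon_s>0$.
3. All indices are resting. The integral is at least $\sum h_i=0$.
4. Both kinds occur, and $D+1$ is working. The integral is at least $mH_0-(m-1)H_0>0$.
5. Both kinds occur, and $D+1$ is resting. Then
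$$m\bar p\ge p^*_{D+1}-3-D(20m+3)-(3m+3)=4m,$$
which contradicts (7.4). ■

**End of the proof of Theorem 5.1.** By Lemma 7.2, $\beta(q)\ge0$. If $p=p^*$ in a ball, then $p_0<0$ and $\Phi_c(p)\le-9$ for all $c$. So $z\le q_0$ at all points of $X_0$ in that ball, and $\int F_s\,dx=0$.

Now let $s\ge s_1$ and $Y\subset\overline B$, with $\#Y<2^{Dk}$. Some point $x_c$ of $\mathcal B_s$ does not belong to $\{y(x):x\in Y\}$. Take the state with $p=p^*$ in all other balls, while in $\mathcal B_s$
$$p_0=0,\qquad p_i=t_k(c_i)\ \ (1\le i\le D),\qquad\Phi_c(p)=\mu/2 .$$
The last equation determines $p_{D+1}$, and $|p|\le3m$. By Lemma 7.1,
$$\Phi_{c'}(p)\le-\mu/2\quad(c'\ne c),\qquad\sum_i\Psi_i^0(p_i)=-\mu/4 .$$
By (7.3), this state satisfies $z\le q_0$ on $X_0\setminus\{x_c\}$, and $\int F_s\,dx\le-\mu/8$. By (7.2) it satisfies $z\le q$ on $Y$. Consequently,
$$\beta(q)-\beta(q,Y)\ge\tfrac18\,\theta^{(n+3S+1)\tau k}\mu=\tfrac\varkappa8\,(2^{Dk})^{-\kappa''} .$$
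Given $N$, take the least $s\ge s_1$ with $2^{Ds^2}>N$. Then $2^{Ds^2}=N^{1+o(1)}$, and (7.1) gives $e_N\ge cN^{-\kappa'}$ for all $N$. ■

## 8. Illustrative examples

Both examples use a ball $\Omega\subset R^n$, $n\ge2$, a closed cube $X\subset\Omega$, and the problem
$$-\int_Xz\,dx\to\inf,\qquad-\Delta z=u,\quad z|_{\partial\Omega}=0,\quad|u|\le1,\quad z\le q\ \text{ on }X,$$
with $q\ge0$. The control $u=-1$ satisfies the Slater condition, and (A), (B) hold.

**EXAMPLE 8.1** Let $q=0$, so that $\beta(q)=0$. We use the classical bump argument of Bakhvalov (1959). Divide $X$ into at least $2N$ equal cubes of side $h\ge cN^{-1/n}$. If $\#Y\le N$, at least half of them have no point of $Y$ in their interior. Put a nonnegative bump of height $ch^2$ in each of these. The sum is a state vanishing on $Y$, so $e_N\ge cN^{-2/n}$.

Thus the exponents of Proposition 4.1 and of the planar case of Theorem 4.1 are also exact. We do not know whether their logarithmic factors are necessary.

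**EXAMPLE 8.2** The points in Theorem 4.1 must depend on the data. Let finite sets $Y_1\subset Y_2\subset\cdots$ with union dense in $X$ be fixed in advance, as in Sumin (2000). Let $\gamma_k>0$ tend to zero.

Choose $x_*\in X\setminus\bigcup Y_k$ and a continuous nondecreasing function $\chi$ with $\chi(0)=0$ and $\chi(\operatorname{dist}(x_*,Y_k))\ge\gamma_k$. Put
$$q(x)=\chi(|x-x_*|)+H|x-x_*|,$$
where $H$ bounds the Lipschitz constants of the states. Every state with $z(x_*)\le\gamma_k$ satisfies the constraint on $Y_k$.

The control $u=1$ is the unique unconstrained minimizer and is infeasible, so its cost is below $\beta(q)$. Mixing it with an optimal control, with weight $c\gamma_k$, gives $\beta(q)-\beta(q,Y_k)\ge c'\gamma_k$. Hence prescribed nets can converge arbitrarily slowly, even for the Laplacian.
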